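# Efficient and Differentiable Conformal Boxes without Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

A small prediction box for multi-output regression can be learned by minimizing volume under a coverage constraint and then recalibrating. To make this problem differentiable, Bai et al. (2022) replace the miscoverage indicator by a hinge loss. We ask how much efficiency this replacement loses, and how much a gradient method would lose by keeping the nonconvex constraint.

At miscoverage level $\alpha$, the two losses have different orders. There is a log-concave residual law on which every convex surrogate of the box score returns a box as large as one with miscoverage $d^{-(1-\alpha)^2}$, where $d$ is the output dimension. In contrast, every stationary point of the original problem is no larger than the best box with miscoverage $\alpha-2\alpha^2/(1+\alpha)$, and the constant $2$ is sharp. This holds in every dimension, without independence or symmetry, for a class containing all log-concave laws and the multivariate Student and Cauchy laws. The proof rests on a convexity inequality for the reciprocal of the coverage. It gives a polynomial-time gradient algorithm with valid coverage and, up to an arbitrarily small slack, the same efficiency.

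## 1 Introduction

Conformal prediction calibrates the size of a prediction set, but its shape has to come from elsewhere. Bai et al. (2022) learn the shape by optimizing efficiency subject to coverage. Their algorithm `CP-Gen-Recal` then recalibrates one scale parameter on fresh data. One of their main applications is the minimum-volume box for a $d$-dimensional response.

Their efficiency guarantees concern the global minimizer of the constrained problem, while their implementation applies gradient steps to a hinge approximation. They note that the approximation may cost efficiency, but do not quantify the cost. Recalibration cannot repair a wrong shape. A sharp sigmoid would approximate the constraint faithfully, but gradient descent would then find only a stationary point.

This paper compares the two options, and finds that nonconvexity is much the smaller problem.

- **Convex surrogates can waste the whole miscoverage budget.** The shape learned by the hinge does not depend on $\alpha$ (Section 2.1). Choosing another convex loss does not help, even with knowledge of the distribution. With $d=1000$, the resulting $95\%$ box can be as large as a $99.8\%$ box (Section 2.2).
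- **Stationary points waste at most $2\alpha^2$.** Under a weak shape assumption, every stationary $95\%$ box is at most as large as every $95.5\%$ box, in any dimension. The bound is asymptotically attained at $d=2$ (Section 3.1).
- **Reciprocal coverage is convex along growing boxes.** This inequality is our main tool, and it needs no symmetry of the distribution (Section 3.2).
- **Gradient descent attains the bound.** It needs polynomially many samples and steps, with no dependence on a condition number. Without a shape assumption, the guarantee is intractable under a standard hypothesis (Section 4).

### 1.1 Related work

**Optimizing the shape of a prediction set.** Di Bucchianico et al. (2001) study the smallest empirical rectangle asymptotically. Gradient-based methods include Pearce et al. (2018), Stutz et al. (2022) and Braun et al. (2025, 2026). We take sigmoid smoothing from the first two. Lützow et al. (2026) certify coverage when several parameters are calibrated together. We know of no bound in this literature that compares a stationary box with the global optimum.

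**Approximation algorithms.** For arbitrary distributions, Gao et al. (2025a) compete with the best ball within a volume factor $\exp(d^{1/2+o(1)})$, by returning an ellipsoid. Gao et al. (2025b) compete with $\beta$-conditioned ellipsoids within a factor $O(\beta)^{\gamma d}$, at miscoverage $O(\alpha/\gamma)$. Our setting differs in treating boxes and assuming a shape condition. We obtain volume factor $1$ and miscoverage factor $1+O(\alpha)$, and the output stays in the class.

**Chance constraints.** Nemirovski and Shapiro (2006) study convex approximations of probability constraints. By Prékopa (1971) and Borell (1975), our feasible set is convex in the side lengths. This does not make the problem convex, because log-volume is concave in those variables. Henrion and Strugarek (2008) obtain convexity at high coverage under nonlinear parametrizations, assuming independent coordinates.

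**Convex geometry.** Concavity in logarithmic parameters is the subject of the (B)-theorem of Cordero-Erausquelin et al. (2004) and of the log-Brunn–Minkowski inequality proposed by Böröczky et al. (2012). By Saroglou (2016), the latter implies that log-coverage is concave in the log side lengths for *even* log-concave laws. We do not use it, and Proposition 3(c) shows that this conclusion fails without evenness.

The closest work in method is on dilation inequalities proved by localization (Lovász and Simonovits, 1993; Guédon, 1999; Bobkov and Nazarov, 2008; Fradelizi, 2009). Passing to the meet and join of two boxes is a standard device from submodular optimization (Topkis, 1978).

## 2 Preliminaries

**Coverage and efficiency.** Fix a base predictor $\hat f$, and let $\mu$ be the law of the residual $R=Y-\hat f(X)\in\mathbb R^d$. A box $B=\prod_j[l_j,r_j]$ with $l_j<r_j$ gives the prediction set $\hat f(x)+B$. Its coverage is $F(B)=\mu(B)$ and its miscoverage is $m(B)=1-F(B)$. For $\alpha\in(0,1/2]$, the population problem is

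$$\text{minimize }\ \mathrm{vol}(B)\quad\text{subject to }\ m(B)\le\alpha. \tag{1}$$

We write $\mathrm{OPT}(\alpha)$ for its value. Unless stated otherwise, $B$ ranges over the centered boxes $B_u=\prod_j[-u_j,u_j]$ used by Bai et al. The associated score is $N_u=\max_j|R_j|/u_j$. Recalibration multiplies $u$ by the $(1-\alpha)$-quantile of $N_u$.

**Residual laws.** Our positive results use the following condition.

**Assumption A.** No coordinate of $R$ is almost surely constant, and $\mu$ is $(-1)$-concave. That is, for compact sets $A_0,A_1$ of positive measure and $\lambda\in[0,1]$,

$$\frac1{\mu((1-\lambda)A_0+\lambda A_1)}\le\frac{1-\lambda}{\mu(A_0)}+\frac{\lambda}{\mu(A_1)}.$$

By Borell (1975), $\mu$ is $(-1)$-concave exactly when it has a density $V^{-(n+1)}$ on its $n$-dimensional affine hull, with $V$ convex and possibly infinite. The class contains all log-concave laws and all multivariate Student laws with at least one degree of freedom. It is closed under affine maps and under conditioning on convex sets.

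Under Assumption A every marginal has a density, so $F$ is continuous. Also, $1/F$ is a convex function of the endpoints on the open set $\{F>0\}$. On that set $F$ is therefore locally Lipschitz, and its one-sided directional derivatives exist and satisfy

$$DF(B)[v+v']\ge DF(B)[v]+DF(B)[v']. \tag{2}$$

For log-concave $\mu$ we also use the following inequality of Guédon (1999). If $K$ is convex and symmetric about a point, and $sK$ is its dilate about that point, then

$$1-\mu(sK)\le(1-\mu(K))^{(s+1)/2}\qquad(s\ge1). \tag{3}$$

### 2.1 The hinge surrogate

Bai et al. (2022, Section 4 and Appendix E.2) apply the loss $[1-z]_+$ to $z=1-N_u$. The result is $N_u$ itself, so the population version of their program is

$$\text{minimize }\ \mathrm{vol}(B_u)\quad\text{subject to }\ \mathbb E N_u\le\alpha. \tag{4}$$

Changing $\alpha$ only rescales the solutions of (4). Thus the learned shape is the same at every coverage level.

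**Proposition 1 (Efficiency of the hinge).** Let $\mu$ be log-concave and satisfy Assumption A, and let $\alpha\le1/e$. Every recalibrated solution $B$ of (4) satisfies

$$\big(\mathrm{vol}(B)/\mathrm{OPT}(\alpha)\big)^{1/d}\le10\log(1/\alpha).$$

For each $d\ge2$ there are such a law and a constant $c_d>0$ for which the left side is at least $c_d(\log(1/\alpha))^{1-1/d}$ for all these $\alpha$.

### 2.2 Other convex surrogates

One might try to fix this by changing the margin or the loss. Let $\psi:\mathbb R\to[0,\infty)$ be convex and nondecreasing, with $\mathbb E\psi(\log N_u)<\infty$ for all $u$, and consider

$$\text{minimize }\ \mathrm{vol}(B_u)\quad\text{subject to }\ \mathbb E\psi(\log N_u)\le c. \tag{5}$$

This includes the logistic loss and the hinge with any margin. It also includes penalized versions, since their minimizers solve (5) for some $c$.

For $1\le k<d$, let $\mu_{k,d}$ be the following even log-concave law. The first $k$ coordinates all equal one standard Laplace variable. The others are independent of it and of each other, and are uniform on $[-1,1]$.

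**Proposition 2 (Limits of convex surrogates).** Let $\mu=\mu_{k,d}$. For all $\psi$ and $c$, every recalibrated solution $B$ of (5) satisfies

$$\mathrm{vol}(B)\ge\mathrm{OPT}\big((k/d)^{(1-\alpha)^2}\big).$$

If $k=\lfloor\alpha^8d\rfloor\ge1$, then also $\mathrm{vol}(B)\ge2^k\,\mathrm{OPT}(\alpha)$.

With $k=1$, almost all of the budget $\alpha$ is wasted when $d$ is large. The second bound shows that the loss in volume can be exponential in $d$. Both propositions are proved in Appendix A.

## 3 Efficiency of stationary boxes

### 3.1 Theory

In this section the class may be either the centered boxes or all boxes, with learnable centers. $\mathrm{OPT}$ refers to the chosen class.

Call $B$ *stationary* if no direction $v$ of the endpoints within the class satisfies both $D\log\mathrm{vol}(B)[v]<0$ and $DF(B)[v]>0$. Local minimizers and KKT points of (1) are stationary and have miscoverage exactly $\alpha$. Define

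$$g(\alpha):=\frac{\alpha(1-\alpha)}{1+\alpha}=\alpha-\frac{2\alpha^2}{1+\alpha}.$$

Our main result is the following (proof in Appendix C).

**Proposition 3 (Near-optimality of all stationary boxes).** Let $\alpha\in(0,1/2]$.

(a) (Efficiency) Under Assumption A, every stationary box $B$ with $m(B)=\alpha$ satisfies

$$\mathrm{vol}(B)\le\mathrm{OPT}\Big(\alpha-\frac{2\alpha^2}{1+\alpha}\Big).$$

(b) (Comparison at the same level) If $\mu$ is also log-concave, then

$$\Big(\frac{\mathrm{vol}(B)}{\mathrm{OPT}(\alpha)}\Big)^{1/d}\le1+\frac{2\log\frac{1+\alpha}{1-\alpha}}{\log(1/\alpha)}.$$

(c) (Sharpness) Let $\alpha-\frac{2\alpha^2}{1+3\alpha}<\beta\le\alpha$. There is a log-concave law on $\mathbb R^2$, satisfying Assumption A, for which (1) over centered boxes has a strict local minimizer $B$ with $\mathrm{vol}(B)>\mathrm{OPT}(\beta)$.

Spurious local minima therefore exist, and their worst-case cost in coverage is $2\alpha^2+O(\alpha^3)$. As $\alpha\to0$, the ratio in (b) tends to $1$ uniformly in $d$, while the worst-case ratio for the hinge diverges.

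### 3.2 Convexity of the reciprocal coverage

A *growth path* is a family $B(s)=\prod_j[l_j(s),r_j(s)]$, $s\in[0,1]$, with real-analytic endpoints and two further properties. First, each of $r_j'$ and $-l_j'$ is either positive throughout or zero throughout. Second,

$$r_j''=\frac{2(r_j')^2}{r_j-l_j},\qquad l_j''=-\frac{2(l_j')^2}{r_j-l_j}. \tag{6}$$

For centered boxes these are the paths $u_j(s)=u_j(0)e^{sx_j}$ with $x_j\ge0$.

**Proposition 4 (Reciprocal convexity).** Under Assumption A, the function $s\mapsto1/F(B(s))$ is convex along every growth path with $F(B(0))>0$. In particular, if $u\le u'$ coordinatewise, $F(B_u)>0$ and $\lambda\in[0,1]$, then

$$\frac1{F(B_{u^{1-\lambda}u'^{\lambda}})}\le\frac{1-\lambda}{F(B_u)}+\frac{\lambda}{F(B_{u'})}.$$

The proof is in Appendix B. The inequality concerns nested boxes only, whereas a competitor is usually longer in some coordinates and shorter in others. We therefore split the move toward it into a growing part and a shrinking part. The growing part can gain at most $\alpha$ in coverage, and over such a range the reciprocal is linear up to $O(\alpha^2)$. This gives the next statement (proof in Appendix C).

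**Proposition 5 (An improving direction).** Under Assumption A, suppose $m(B)\le1/2$ and $m(B')<g(m(B))$. Then some direction $v$ satisfies

$$D\log\mathrm{vol}(B)[v]\le\log\frac{\mathrm{vol}(B')}{\mathrm{vol}(B)},\qquad DF(B)[v]\ge g(m(B))-m(B').$$

If $B=B_u$ and $B'=B_{u'}$, then $v$ can be taken to be the direction $\log u'-\log u$ in logarithmic coordinates.

## 4 Differentiable optimization

Proposition 5 holds at every point near a given box, so it survives smoothing. We can therefore replace the hinge by a bounded sigmoid. Let $\sigma(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Given $\varepsilon\in(0,g(\alpha))$ and $\delta\in(0,1)$, set

$$\gamma=\frac\varepsilon{10},\qquad n_0=\Big\lceil\frac{8d}{\gamma\delta}\Big\rceil,\qquad\kappa=\frac{24dn_0}{\delta},\qquad h=\frac{\gamma}{12d\kappa^3}.$$

**Algorithm 1** (`CP-Gen-Smooth`). The input is three independent i.i.d. samples of residuals, $D_0$, $D_{\rm cal}$ and $D_{\rm recal}$, of sizes $n_0$, $n_{\rm cal}$ and $n_{\rm recal}$.

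1. Let $a_j$ and $b_j$ be the minimum and maximum of $\log|R_j|$ on $D_0$. Define
$$Z_j=\frac{\log|R_j|-a_j}{b_j-a_j},\qquad u_j(\theta)=e^{a_j+(b_j-a_j)\theta_j},\qquad c_j=\frac{b_j-a_j}{\sum_i(b_i-a_i)}.$$
If these are undefined, set $\hat u=\mathbf 1$ and go to Step 3.

2. On $\Theta=[h,1]^d$, define
$$\hat m(\theta)=1-\frac1{n_{\rm cal}}\sum_{i\in D_{\rm cal}}\prod_j\sigma\Big(\frac{\theta_j-Z_{ij}}h\Big),\qquad\Psi(\theta)=\langle c,\theta\rangle+\frac{[\hat m(\theta)-\alpha+3\gamma]_+^2}{\gamma^2}.$$
Run projected gradient descent from $\theta=\mathbf 1$ with step size $1/\Lambda$, where $\Lambda=O(d/(\gamma h)^2)$ is a Lipschitz constant of $\nabla\Psi$. Stop at the first $\hat\theta$ with $\langle\nabla\Psi(\hat\theta),\theta-\hat\theta\rangle\ge-h$ for all $\theta\in\Theta$. Set $\hat u=u(\hat\theta)$.

3. Let $\hat t$ be the $\lceil(1-\alpha)(n_{\rm recal}+1)\rceil$-th smallest value of $N_{\hat u}$ on $D_{\rm recal}$, or $\infty$ if there is none. Output $\hat B=B_{\hat t\hat u}$.

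**Proposition 6 (Coverage and efficiency of Algorithm 1).**

(a) (Valid coverage) For every $\mu$, a fresh residual satisfies $\mathbb P(R\in\hat B)\ge1-\alpha$.

(b) (Efficiency) There are sample sizes polynomial in $d$, $1/\varepsilon$ and $1/\delta$ such that, for every $\mu$ satisfying Assumption A, with probability at least $1-\delta$,

$$\mathrm{vol}(\hat B)\le\mathrm{OPT}\Big(\alpha-\frac{2\alpha^2}{1+\alpha}-\varepsilon\Big).$$

The number of gradient steps is polynomial in the same quantities.

The proof is in Appendix D. Since $g(\alpha)>\alpha/2$ for $\alpha<1/3$, the next statement indicates that some assumption on $\mu$ is needed. It is a direct consequence of a theorem of Manurangsi (2017), as shown in Appendix E.

**Proposition 7 (Hardness for arbitrary laws).** Fix $\beta\in(\alpha/2,\alpha)$ and assume the Small Set Expansion Hypothesis. Given a finitely supported $\mu$, it is NP-hard to find a centered box with miscoverage at most $\alpha$ and volume at most $\mathrm{OPT}(\beta)$.

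## 5 Conclusion

For minimum-volume boxes under $(-1)$-concave residuals, a convex surrogate of the score can waste nearly all of the miscoverage budget. Stopping at a stationary point of the original problem wastes at most a fraction $2\alpha$ of it.

Our results are theoretical. We report no experiments, and the parameters of Algorithm 1 are chosen for a short proof and are very conservative. We do not know whether the constant $2$ remains sharp with learnable centers, or whether a similar bound holds when the shape depends on the input.

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Write $L=\log(1/\alpha)\ge1$ and $M(u)=\mathbb EN_u$, and let $Q(u)$ be the $(1-\alpha)$-quantile of $N_u$. Markov's inequality gives $\mathbb P(N_u>eM(u))\le1/e$. By (3) with $s=2L-1$, we get $Q(u)\le2eL\,M(u)$. Applying (3) at the quantile instead gives

$$M(u)\le Q(u)\Big(1+\int_1^\infty\alpha^{(s+1)/2}\,ds\Big)\le(1+2/e)\,Q(u).$$

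By homogeneity, a solution $u$ of (4) minimizes $M$ among boxes of its volume. Hence $Q(u)\le(2e+4)L\,Q(u')$ for every $u'$ of that volume. This is the upper bound.

For the lower bound, take $\mu=\mu_{1,d}$. The solutions of (4), divided by $\alpha$, form a set that does not depend on $\alpha$. It is a nonempty compact subset of $(0,\infty)^d$, because feasibility forces $u_j/\alpha\ge\mathbb E|R_j|$. After recalibration the first half-width is at least $L$, so every half-width is at least $c_dL$. On the other hand, the box with half-widths $(L,1,\dots,1)$ has miscoverage $\alpha$. ∎

### A.2 Proof of Proposition 2

Let $u$ solve (5). Then $\psi$ is not constant, since otherwise no minimizer exists. Put $p=\min_{j\le k}u_j$, $q=\min_{j>k}u_j$ and $G=\psi'(\log N_u)$. Because $N_u$ is atomless, $G$ is defined almost surely. We have $\mathbb EG>0$ because $N_u$ is unbounded, and $\mathbb EG<\infty$ because $\psi'(x)\le\psi(x+1)-\psi(x)$.

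Move $\log u$ in the volume-preserving direction $\mathbf 1_{\{j\le k\}}-(k/d)\mathbf 1$. By convexity we may differentiate under the expectation. The derivative of the surrogate is

$$-\mathbb E\big[G\,(\mathbf 1_A-k/d)\big],$$

where $A$ is the event that the maximum in $N_u$ is attained among the first $k$ coordinates. This derivative is nonnegative, since otherwise we could make the constraint strict and then shrink the box.

Let $E=\{N_u>1/q\}=\{|R_1|>p/q\}$, so that $E\subseteq A$. Both $G$ and $\mathbf 1_E$ are nondecreasing functions of $N_u$, and are therefore nonnegatively correlated. Thus

$$\frac kd\,\mathbb EG\ge\mathbb E[G\mathbf 1_A]\ge\mathbb E[G\mathbf 1_E]\ge e^{-p/q}\,\mathbb EG.$$

So $p/q\ge\log(d/k)$, and recalibration does not change this ratio.

The recalibrated box has coverage at least $1-\alpha$, so its half-widths satisfy $\prod_{j>k}\min(u_j,1)\ge1-\alpha$. In particular $q\ge1-\alpha$, and

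$$\prod_ju_j\ge(1-\alpha)^{k+1}\log^k(d/k)\ge\big((1-\alpha)^2\log(d/k)\big)^k.$$

Finally, $\mathrm{OPT}(\beta)\le2^d\log^k(1/\beta)$ for every $\beta\in(0,1)$, by taking $k$ half-widths equal to $\log(1/\beta)$ and the rest equal to $1$. This gives the first claim. The second follows because $(1-\alpha)^2\log(d/k)\ge2\log(1/\alpha)$ for the stated $k$. ∎

## B Proof of Proposition 4

### B.1 The inequality on a line

**Lemma B.1.** Let $J$ be a compact interval. Let $\omega\ge0$ be continuous on $J$, with $W=\omega^{-1/2}$ finite and convex on its interior. Let $x:\mathbb R\to\mathbb R^d$ be affine, and let $B(s)$ be a growth path. Define

$$H(s)=\int_J\omega(y)\,\mathbf 1\{x(y)\in B(s)\}\,dy.$$

If $H(0)>0$, then $1/H$ is convex.

*Proof.* We start with a pointwise bound. Take $[l,r]\subseteq J$, with length $\ell$ and $\omega$-mass $H>0$. If $r$ is an interior point of $J$ at which $W$ is differentiable, we claim that

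$$\omega'(r)+\frac{2\omega(r)}\ell\le\frac{2\omega(r)^2}H. \tag{7}$$

With $W$ and $W'$ evaluated at $r$, the left side equals $2(W-\ell W')/(\ell W^3)$. So we may assume $W-\ell W'>0$. The tangent to $W$ at $r$ is then positive on $[l,r]$ and lies below $W$. Hence

$$H\le\int_0^\ell\frac{dz}{(W-zW')^2}=\frac{\ell}{W(W-\ell W')},$$

which is (7).

Now pull the sides of $B(s)$ back through $x$. A constant coordinate of $x$ imposes no restriction, because $H(0)>0$ and the boxes grow. Every other coordinate gives a growing interval that satisfies (6), since (6) is invariant under affine changes of variable. Let $[l(s),r(s)]$ be the intersection of these intervals with $J$, and let $\ell(s)$ be its length.

Each of $r$ and $-l$ is a minimum of finitely many analytic functions. So $[0,1]$ splits into finitely many pieces, on each of which both coincide with one of those functions. Inside a piece, write

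$$H'=P+Q,\qquad P=\omega(r)r'\ge0,\qquad Q=-\omega(l)l'\ge0.$$

If $r$ is constant on the piece, then $P=0$. Otherwise $r'>0$ and $r$ lies in the interior of $J$, where $\omega$ is locally Lipschitz. The interval that supplies $r$ has length at least $\ell$, so (6) gives $r''\le2(r')^2/\ell$. By (7), almost everywhere,

$$P'\le(r')^2\Big(\omega'(r)+\frac{2\omega(r)}\ell\Big)\le\frac{2P^2}H.$$

By reflection, $Q'\le2Q^2/H$. Since $P,Q\ge0$,

$$HH''\le2(P^2+Q^2)\le2(H')^2.$$

As $H'$ is locally Lipschitz inside the piece, $1/H$ is convex there. At a breakpoint, $r'$ and $-l'$ can only jump down, because $r$ and $-l$ are minima. Hence $(1/H)'$ can only jump up. ∎

### B.2 Localization

We use the localization lemma of Lovász and Simonovits (1993), in the form of Kannan et al. (1995, Theorem 2.1). Let $\phi_0,\phi_1$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are affine maps $x:[0,1]\to\mathbb R^n$ and $w:[0,1]\to[0,\infty)$ such that

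$$\int_0^1\phi_i(x(y))\,w(y)^{n-1}\,dy>0\qquad(i=0,1).$$

Write $F_s=F(B(s))$. An affinely reparametrized subpath of a growth path is a growth path. It therefore suffices to rule out

$$\tau:=F_\lambda\Big(\frac{1-\lambda}{F_0}+\frac\lambda{F_1}\Big)<1.$$

Suppose this holds, and put $c_i=\tau F_i/F_\lambda$. Then $F_i>c_iF_\lambda$ for $i=0,1$, and $(1-\lambda)/c_0+\lambda/c_1=1$.

Work in the affine hull of $\mu$, where the density is $f=V^{-(n+1)}$. Choose a convex body $K$ inside the interior of $\{f>0\}$, large enough that $\mu(K\cap B(i))>c_i\,\mu(K\cap B(\lambda))$ for both $i$. The density is continuous and positive near $K$. Hence

$$\phi_i=f\cdot\big(\mathbf 1_{\operatorname{int}K\,\cap\,\operatorname{int}B(i)}-c_i\mathbf 1_{K\cap B(\lambda)}\big)$$

is lower semicontinuous. Its integral is positive because the boundaries are $\mu$-null.

Apply the localization lemma, and set $J=\{y\in[0,1]:x(y)\in K\}$ and $\omega=(f\circ x)\,w^{n-1}$. On the interior of $J$,

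$$\omega^{-1/2}=w\cdot\Big(\frac{V\circ x}w\Big)^{(n+1)/2}.$$

This is convex, because $(v,w)\mapsto w(v/w)^p$ is jointly convex and nondecreasing in $v$ for $p\ge1$.

The function $H$ of Lemma B.1 now satisfies $H(i)>c_iH(\lambda)$ for $i=0,1$. In particular $H(\lambda)\ge H(0)>0$, and

$$\frac{1-\lambda}{H(0)}+\frac\lambda{H(1)}<\frac1{H(\lambda)}.$$

This contradicts Lemma B.1. ∎

## C Proofs of Propositions 5 and 3

**Lemma C.1.** Any two nested boxes are joined by a growth path, which can be taken centered if both boxes are. Log-volume is convex along every growth path.

*Proof.* It suffices to treat one coordinate, with $[l_0,r_0]\subseteq[l_1,r_1]$. For centered intervals, interpolate the half-width geometrically. If one endpoint is fixed, let the reciprocal of the length be affine in $s$. Both choices satisfy (6).

Otherwise both endpoints move. The intermediate value theorem gives $p\in(l_0,r_0)$ with

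$$\frac1{r_0-p}-\frac1{r_1-p}=\frac1{p-l_0}-\frac1{p-l_1}.$$

We can therefore write $1/(r_i-p)=z_i-b$ and $1/(p-l_i)=z_i+b$, where $z_0>z_1>|b|$. Put $\tau=\log(z_0/z_1)$ and

$$z=z_0e^{-\tau s},\qquad r=p+\frac1{z-b},\qquad l=p-\frac1{z+b}.$$

Then

$$r'=\frac{\tau z}{(z-b)^2},\qquad r''=\frac{\tau^2z(z+b)}{(z-b)^3},\qquad r-l=\frac{2z}{z^2-b^2}.$$

This verifies (6) for $r$. Replacing $b$ by $-b$ verifies it for $l$.

Finally, (6) gives $(\log(r-l))''=(r'+l')^2/(r-l)^2\ge0$. ∎

### C.1 Proof of Proposition 5

Write $a=m(B)$, $F=1-a$ and $\Delta=F(B')-F$. By hypothesis, $\Delta>2a^2/(1+a)$. Let $B^-=B\cap B'$, let $B^+$ be the smallest box containing $B\cup B'$, and put $F^\pm=F(B^\pm)$. With $\eta=F^+-F$, inclusion–exclusion gives

$$\Delta\le\eta\le a,\qquad F^-\ge F-(\eta-\Delta)>0.$$

The last inequality uses $a\le1/2$.

In each coordinate, the side lengths of $B^+$ and $B^-$ have the same sum as those of $B$ and $B'$, and are at least as far apart. Hence

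$$\mathrm{vol}(B^+)\,\mathrm{vol}(B^-)\le\mathrm{vol}(B)\,\mathrm{vol}(B'). \tag{8}$$

Let $v^+$ be the initial velocity of the growth path from $B$ to $B^+$. Let $v^-$ be the initial velocity of the growth path from $B^-$ to $B$, traversed backward. Set $v=v^++v^-$. For centered boxes this is $\log u'-\log u$ in logarithmic coordinates.

By Lemma C.1, $D\log\mathrm{vol}(B)[v^\pm]\le\log(\mathrm{vol}(B^\pm)/\mathrm{vol}(B))$. Adding these and using (8) proves the first claim.

By Proposition 4, $DF(B)[v^\pm]\ge F^2(1/F-1/F^\pm)$. Put $\chi(y)=Fy/(F-y)$. Adding these bounds and using (2),

$$DF(B)[v]\ge\frac{F\eta}{F+\eta}-\chi(\eta-\Delta).$$

Let $\Delta_0=2\eta^2/(F+2\eta)$. Substitution shows that $F\eta/(F+\eta)=\chi(\eta-\Delta_0)$. Since $\eta\le a$, we have $\Delta_0\le2a^2/(1+a)<\Delta$. As $\chi'\ge1$ on $[0,F)$,

$$DF(B)[v]\ge\Delta-\Delta_0\ge\Delta-\frac{2a^2}{1+a}=g(a)-m(B').\qquad∎$$

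### C.2 Proof of Proposition 3

(a) Suppose $\mathrm{vol}(B')<\mathrm{vol}(B)$ and $m(B')\le g(\alpha)$. Under dilation about the center of $B'$, the function $s\mapsto1/F(sB')$ is convex and decreases to $1$. It is thus strictly decreasing while it exceeds $1$. After a slight dilation we may therefore assume $m(B')<g(\alpha)$. Proposition 5 now contradicts stationarity.

(b) Let $s$ be the right side of the claimed bound, so that $\alpha^{(s+1)/2}=g(\alpha)$. By (3), $\mathrm{OPT}(g(\alpha))\le s^d\,\mathrm{OPT}(\alpha)$. Now apply (a).

(c) Let $\rho=(1+\alpha)/2$ and $q\in((1-\alpha)/2,\rho)$. With $U$ uniform on $[0,1]$, take

$$R=\big(U-\rho,\;U-(1-\alpha-q)\big).$$

The box with half-widths $(\rho,q)$ covers exactly when $U\le1-\alpha$. For small $y$ and $z$, the box with half-widths $(\rho-y,q+z)$ has coverage $1-\alpha+z-y_+$. It is feasible only if $z\ge y_+$.

If $y\le0$ and $(y,z)\ne0$, a feasible box is strictly larger. If $0<y<\rho-q$, then

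$$(\rho-y)(q+z)\ge\rho q+y(\rho-q-y)>\rho q.$$

So $(\rho,q)$ is a strict local minimizer.

Now take $z=\alpha$ and $y=\rho\alpha/(q+\alpha)<\alpha$. This box has the same volume and covers exactly when $U\ge y$. As $q\uparrow\rho$, its miscoverage $y$ tends to

$$\frac{\alpha(1+\alpha)}{1+3\alpha}=\alpha-\frac{2\alpha^2}{1+3\alpha}.$$

Choose $q$ so that $y<\beta$, and shrink this box slightly. ∎

## D Proof of Proposition 6

Part (a) is the split conformal guarantee: given $\hat u$, the recalibration scores and the test score are exchangeable.

For (b), write $m(\theta)=m(B_{u(\theta)})$. Log-volume is an increasing affine function of $\langle c,\theta\rangle$. We use four events, each of which fails with probability at most $\delta/4$.

**Step 1: normalization.** By exchangeability, $\sum_j\mathbb P(Z_j\notin[0,1]\mid D_0)$ has mean $2d/(n_0+1)$. The first event is that this sum is at most $\gamma$, and Markov's inequality bounds its failure probability.

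Each $R_j$ has a density $W^{-2}$, with $W$ convex and lower semicontinuous. Integrability forces $W$ to attain a positive minimum, say at $x_0$. Let $M=W(x_0)^{-2}$ and $y=\kappa/M$.

If $W(x_0+y)=\infty$, there is no mass beyond $x_0+y$. Otherwise write $W(x_0+y)=(1+\zeta)W(x_0)$. The secant through these two points lies above $W$ between them and below $W$ further right. Integrating gives

$$1\ge\frac{My}{1+\zeta},\qquad\mathbb P(R_j>x_0+y)\le\frac{My}{\zeta(1+\zeta)}\le\frac1\zeta\le\frac2\kappa.$$

The left tail obeys the same bound. Also $\mathbb P(|R_j|<1/(\kappa M))\le2/\kappa$.

The second event is that none of these three exceptions occurs in any coordinate of $D_0$. It fails with probability at most $6dn_0/\kappa=\delta/4$. On it, $e^{a_j}\ge1/(\kappa M)$ and $e^{b_j}-e^{a_j}\le2\kappa/M$. The density of $Z_j$ on $[0,1]$ is then at most

$$2Me^{b_j}(b_j-a_j)\le2Me^{b_j-a_j}(e^{b_j}-e^{a_j})\le4\kappa(1+2\kappa^2)\le12\kappa^3.$$

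Thus $m$ is Lipschitz on $[0,1]^d$. Moving every coordinate by at most $h$ changes it by at most $\gamma$.

**Step 2: smoothing.** Let $\xi$ have independent coordinates with distribution function $\sigma$. Given $D_0$, the mean of $\hat m(\theta)$ is $m_h(\theta):=\mathbb E_\xi\,m(\theta-h\xi)$. On $\Theta$ we have $m\le m_h\le m+\gamma$. The third event is

$$\sup_\Theta|\hat m-m_h|\le\gamma,\qquad\sup_\Theta\|\nabla\hat m-\nabla m_h\|_1\le\gamma.$$

The summands of $\hat m$ and their partial derivatives are bounded by $2/h$, and are $6d/h^2$-Lipschitz in the sup norm. Hoeffding's inequality on a grid shows that $n_{\rm cal}=O\big(d^3(\gamma h)^{-2}\log\frac d{\gamma h\delta}\big)$ suffices.

**Step 3: descent.** A projected gradient step of length $e$ lowers $\Psi$ by at least $\Lambda e^2/2$. The new point $\theta^+$ satisfies $\langle\nabla\Psi(\theta^+),\theta-\theta^+\rangle\ge-2\Lambda e\sqrt d$ for all $\theta\in\Theta$. So every step except the last lowers $\Psi$ by at least $h^2/(8\Lambda d)$. Since $0\le\Psi\le1+\gamma^{-2}$, the number of steps is polynomial.

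On our events, $\hat m(\mathbf 1)\le3\gamma\le\alpha-3\gamma$. Hence $\Psi(\hat\theta)\le\Psi(\mathbf 1)=1$, which gives $\hat m(\hat\theta)\le\alpha-2\gamma$ and

$$m(\hat\theta)\le\alpha-\gamma. \tag{9}$$

**Step 4: comparison.** Let $\theta^*\in\mathbb R^d$ be any parameter with $m(\theta^*)\le g(\alpha)-\varepsilon$. Every coordinate of $\theta^*$ is at least $2h$, since otherwise its coverage would be at most $3\gamma$. Hence $\theta'=\min(\theta^*,\mathbf 1)-h\mathbf 1$ lies in $\Theta$. For every $\xi\in[0,1]^d$,

$$m(\theta'-h\xi)\le m(\theta^*)+3\gamma\le g(\alpha)-7\gamma.$$

Suppose the penalty in $\Psi$ is positive at $\hat\theta$. Then $m(\hat\theta)\ge\alpha-5\gamma$. Together with (9), this gives $m(\hat\theta-h\xi)\in[\alpha-5\gamma,\alpha]$ for every $\xi$.

The function $g$ is $1$-Lipschitz, and $\log u$ is affine in $\theta$. Apply Proposition 5 to the boxes with parameters $\hat\theta-h\xi$ and $\theta'-h\xi$. It gives

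$$Dm(\hat\theta-h\xi)[\theta'-\hat\theta]\le-2\gamma.$$

Averaging over $\xi$ by dominated convergence gives $\langle\nabla m_h(\hat\theta),\theta'-\hat\theta\rangle\le-2\gamma$. Since $\|\theta'-\hat\theta\|_\infty\le1$, it follows that $\langle\nabla\hat m(\hat\theta),\theta'-\hat\theta\rangle<0$.

If instead the penalty is zero at $\hat\theta$, its gradient is zero too. In both cases the penalty has nonpositive derivative toward $\theta'$. The stopping rule therefore gives $\langle c,\theta'-\hat\theta\rangle\ge-h$. Since $\sum_jc_j=1$,

$$\langle c,\hat\theta\rangle\le\langle c,\theta'\rangle+h\le\langle c,\theta^*\rangle.$$

As $\theta^*$ was arbitrary, $\mathrm{vol}(B_{\hat u})\le\mathrm{OPT}(g(\alpha)-\varepsilon)$.

**Step 5: recalibration.** The fourth event is that $B_{\hat u}$ contains at least $(1-\alpha)(n_{\rm recal}+1)$ points of $D_{\rm recal}$. By (9) and Hoeffding's inequality, $n_{\rm recal}\ge2\gamma^{-2}\log(4/\delta)$ suffices. On this event $\hat t\le1$, so recalibration does not increase the volume. ∎

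## E Proof of Proposition 7

Manurangsi (2017, Lemma 9) proves the following under the Small Set Expansion Hypothesis. For every $\eta>0$, given a bipartite graph with $d$ vertices on each side, it is NP-hard to distinguish between two cases:

- the graph contains a biclique with $(1/2-\eta)d$ vertices on each side;
- the graph contains no biclique with $\eta d$ vertices on each side.

Choose $\eta<1/4$ so that $w=\alpha/(1-\eta)$ satisfies $w(1/2+\eta)\le\beta$. With probability $1-w$, let $R=\mathbf 1$. Otherwise draw a uniform left vertex. Set $R_j=1$ if it is adjacent to the right vertex $j$, and $R_j=2$ if it is not.

In the first case, take $u_j=1$ on the right side of the biclique and $u_j=2$ elsewhere. This box has miscoverage at most $\beta$, and $\prod_ju_j\le2^{(1/2+\eta)d}$.

In the second case, a box with miscoverage at most $\alpha$ has $u\ge\mathbf 1$ and covers at least $\eta d$ left vertices. Every $j$ with $u_j<2$ is adjacent to all of them, so there are fewer than $\eta d$ such $j$. Hence $\prod_ju_j\ge2^{(1-\eta)d}>2^{(1/2+\eta)d}$.

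The volume of the returned box therefore distinguishes the two cases. ∎
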